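# Hardness of Testing of Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alon, Dar, Parnas and Ron relaxed diameter clustering by allowing an algorithm to discard an $\epsilon$ fraction of the points and to exceed the diameter by a factor $1+\beta$. We determine when this relaxation makes the problem tractable in high dimension.

For every $\epsilon>0$ and $1+\beta<\sqrt2$, it is NP-hard to distinguish Euclidean sets that split into three clusters of diameter $b$ from sets in which *no subset holding more than an $\epsilon$ fraction of the points* has diameter at most $(1+\beta)b$. Thus no constant number of extra clusters and no constant fraction of outliers helps. When the number of clusters may grow, the gap becomes almost polynomial: under the Exponential Time Hypothesis, the size of the largest cluster cannot be approximated within $n^{c/\log\log n}$, even with the relaxed diameter. Above $\sqrt2$ it can be matched without any loss.

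The results hold in every $L_p$, with $\max\{2^{1/p},2^{1-1/p}\}$ in place of $\sqrt2$. The main tool is a polynomial-size construction, based on secret sharing, that lifts an arbitrary bounded-degree graph to a point set in which edges become nearly antipodal pairs.

## 1 Introduction

A set $X$ of $n$ points in $\mathbb R^d$ is *$(k,b)$-clusterable* if it is a union of $k$ sets of diameter at most $b$. Alon, Dar, Parnas and Ron [1] proposed to replace the exact decision problem by a test. The tester should accept $(k,b)$-clusterable sets, and reject sets that are *$\epsilon$-far* from $(k,(1+\beta)b)$-clusterable, meaning that deleting $\epsilon n$ points does not suffice. They showed that in Euclidean space a sample of size independent of $n$ is enough for every $\beta>0$.

It is less clear what the relaxation saves in computation. The sample is exponential in $d$, and it must then be clustered. The time bound stated in [1] for this step was later withdrawn [2], after Fleischmann, Karlov, Karthik, Padaki and Zharkov [13] found it to be incorrect. They also proved that the optimal diameter for three Euclidean clusters is NP-hard to approximate within $1.304$.

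That result concerns algorithms that cluster every point and use no extra clusters. It leaves room for the approach of [1] to succeed in a generous form. Given a union of three clusters, can we efficiently cover most of it by a thousand slightly wider ones? Can we find even one such cluster holding one percent of the points?

**Our Results.** Fix $1\le p<\infty$, measure distances in $L_p$, and let
$$J_p=\max\{2^{1/p},\,2^{1-1/p}\}.$$
Thus $J_2=\sqrt2$ and $J_1=2$. For $1+\beta>J_p$, known techniques give a tester whose sample depends on neither $n$ nor $d$. They also find, in polynomial time, a set of diameter at most $(1+\beta)b$ that is as large as any set of diameter $b$. For every $1+\beta<J_p$ we prove the following.

1. For every $\epsilon>0$, it is NP-hard to distinguish $(3,b)$-clusterable sets from sets in which every subset of diameter at most $(1+\beta)b$ has at most $\epsilon n$ points (Theorem 2). For $p\le2$ this holds in dimension $O(\log n)$.

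2. Consider distinguishing sets that are $\epsilon_1$-close to $(k,b)$-clusterable from sets that are $\epsilon_2$-far from $(K,(1+\beta)b)$-clusterable, for constants $k\le K$ and $\epsilon_1<\epsilon_2<1$. This is easy if $k=1$ and $\epsilon_2\ge2\epsilon_1$, or if $k=2$ and $\epsilon_1=0$. It is NP-hard in every other case (Theorem 5).

3. When $k$ is part of the input, the Exponential Time Hypothesis (ETH) implies that a polynomial-time algorithm must lose a factor $n^{c/\log\log n}$. This applies both to the number of clusters and to the size of the largest cluster (Theorem 6).

We do not treat the boundary value $1+\beta=J_p$, and we do not know whether the factor in Item 3 can be raised to $n^c$.

**Techniques.** We want to turn independent sets of a graph into clusters by placing adjacent vertices at nearly antipodal points of a sphere. With one point per vertex this is impossible for expanders. We therefore replace each vertex by a cloud of points.

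A point of the cloud lists secret shares of the names of small subgraphs around the vertex. The shares are arranged in blocks, so that changing one block moves us across an edge, while changing a few blocks cannot move us to a distant vertex. A constant power of each cloud has concentration of measure, and so *any* two dense subsets of adjacent clouds contain a nearly antipodal pair. This makes the reduction immune to outliers. Item 3 follows from a product lemma, proved by an entropy argument.

The graphs that we lift come from OpenAI's recent proof that large independent sets are hard to find in three-colorable graphs [17]. We need two properties beyond the theorem stated there, so Section 6 gives a full proof of the required variant. The method of that section belongs to [17]. Our contribution is the passage to geometry and the amplification.

**Perspective.** In a general metric space, diameter clustering is graph coloring under another name. One might expect Euclidean geometry, together with slack in the diameter, to remove the worst features of coloring. Our results show that they persist for every slack below $\sqrt2$. Conversely, joining points at distance greater than $b$ turns Item 1 into the theorem of [17]. So Item 1 requires much more than the hardness of exact coloring, from which the gadget reductions of [13] start.

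**Other Related Work.** Czumaj and Sohler [8] reduced the sample sizes of [1]. For unbounded $k$, Feder and Greene [11] showed that the diameter is hard to approximate within $1.969$ in the plane. For fixed $k$, the core-sets of [6] give any Euclidean ratio above $\sqrt2$. The lower bounds of [13] are $1.304$ in $L_2$ and any ratio below $1.5$ in $L_1$. These hardness results are stated without outliers or extra clusters.

Our lifting is in the spirit of the homology covers of [4], which have exponential size, and of the quotients of the cube in [15]. It uses additive secret sharing for a family of authorized sets [7], coordinate sampling [14], and the Hadamard encoding of [21, 13]. The pigeonhole step on conditional entropies in Section 5 is a standard device; see, for example, [19].

**Organization.** Section 2 fixes notation. Section 3 treats $1+\beta>J_p$. Section 4 contains the lifting and proves Items 1 and 2. Section 5 proves Item 3, and Section 6 constructs the graphs.

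## 2 Preliminaries

Throughout, $1\le p<\infty$ and $\beta\ge0$ are constants, and $\mathrm{dist}(x,y)=\|x-y\|_p$. A set $X$ is *$\epsilon$-close* to a property if deleting at most $\epsilon|X|$ points yields a set with the property. Otherwise it is *$\epsilon$-far*. The *density* of $Y\subseteq X$ is $|Y|/|X|$. Repeated points are allowed; in our constructions a small perturbation would separate them. ETH asserts that 3SAT on $s$ variables cannot be solved in time $2^{o(s)}$.

We handle all values of $p$ together by working with strings. A *signed string* is a string of letters $+a$ or $-a$, where $a$ ranges over a finite set of symbols. The string $-x$ is obtained from $x$ by reversing every sign. For strings of equal length, let $\rho(x,y)$ be the fraction of positions holding different letters, and let
$$\mathrm{opp}(x,y)=1-\rho(-x,y)$$
be the fraction of positions holding opposite letters. For a set $Y$, let $\mathrm{opp}(Y)=\max_{x,y\in Y}\mathrm{opp}(x,y)$.

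**Lemma 1** *Let $1+\beta<J_p$. There are $\eta>0$ and a polynomial-time algorithm that maps a set $X$ of signed strings of equal length to points $\Phi(x)\in\{0,\pm1\}^d$ and a number $b$, such that:*

- *if $\mathrm{opp}(x,y)\le\eta$, then $\mathrm{dist}(\Phi(x),\Phi(y))\le b$;*
- *if $\mathrm{opp}(x,y)\ge1-\eta$, then $\mathrm{dist}(\Phi(x),\Phi(y))>(1+\beta)b$;*
- *every $\Phi(x)$ is within distance $b$ of the origin.*

*For $p\le2$ we may take $d=O(\log|X|)$.*

**Proof:** Assign distinct vectors $e_a$ to the symbols. Use standard unit vectors if $p>2$, and rows of a Hadamard matrix if $p\le2$. Replace each letter $\pm a$ by $\pm e_a$ and concatenate.

All pairs of letters with different symbols are at the same distance, and opposite letters are $J_p$ times farther apart. Let $u$ be the distance that results when two strings have different symbols in every position. Then $\|\Phi(x)\|_p\le u$, and for every $\eta\ge0$,
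$$J_p^p\,(\mathrm{opp}(x,y)-\eta)\le\big(\mathrm{dist}(\Phi(x),\Phi(y))/u\big)^p\le1+J_p^p\,(\mathrm{opp}(x,y)+\eta).\tag{1}$$

If $p\le2$, then $u^p=2^{p-1}d$ and $J_p^p=2$, and the middle term is twice the fraction of differing coordinates. By Hoeffding's inequality, some multiset of $O(\eta^{-2}\log|X|)$ coordinates preserves all these fractions to within $\eta$. The method of conditional expectations finds one. Restricting to it and updating $u$ preserves (1).

Choose $\eta>0$ with $J_p^p(1-2\eta)>(1+\beta)^p(1+3J_p^p\eta)$, and a rational $b$ with $1+2J_p^p\eta\le(b/u)^p\le1+3J_p^p\eta$. ■

## 3 Testing Above the Threshold

When $1+\beta>J_p$, clusters can be replaced by balls, and the ideas used for the radius cost in [1, 6] apply. We include the short argument to show that our hardness results are tight. Let $s$ be the constant of Lemma 2 below, and let $g=\epsilon_2-\epsilon_1>0$.

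**Algorithm 1** ($L_p$ metric, $k\ge1$, $1+\beta>J_p$)

1. *Draw $m=\Theta\big(\frac{ks}{g^2}\log\frac{2ks}{g}\big)$ independent uniform points of $X$.*
2. *For every choice of $k$ sequences of $s$ sample points, form the $k$ balls of radius $(1+\beta)b/2$ centered at their averages.*
3. *Accept if and only if some choice leaves at most $(\epsilon_1+g/2)m$ sample points uncovered.*

**Theorem 1** *With probability at least $2/3$, Algorithm 1 accepts if $X$ is $\epsilon_1$-close to $(k,b)$-clusterable, and rejects if $X$ is $\epsilon_2$-far from $(k,(1+\beta)b)$-clusterable.*

The proof rests on a geometric fact.

**Lemma 2** *If $1+\beta>J_p$, there is $s=s(p,\beta)$ such that every finite set of diameter at most $b$ lies within distance $(1+\beta)b/2$ of the average of some $s$ of its points, with repetitions allowed.*

**Proof:** For $p=1$ take $s=1$. For $p>1$, the normal structure coefficient of $L_p$ equals $2/J_p$ [10]. This means that the convex hull of the set contains a point within distance $J_pb/2$ of the whole set. By Maurey's lemma [18], every point of the hull is within distance $C_p\,b\,s^{-1+1/\min\{p,2\}}$ of an average of $s$ points of the set. Take $s$ large enough. ■

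**Proof of Theorem 1:** Suppose $X$ is close. Except with probability $e^{-g^2m/2}$, at most $(\epsilon_1+g/2)m$ sample points are outliers. Lemma 2 then supplies $k$ balls covering the others.

Suppose $X$ is far. Fix one of the $m^{ks}$ choices of indices and condition on the corresponding points. The balls have diameter $(1+\beta)b$, so they miss more than an $\epsilon_2$ fraction of $X$. The other sample points are independent, and $ks\le gm/4$. By Hoeffding's inequality this choice causes acceptance with probability at most $e^{-g^2m/8}$. A union bound finishes the proof. ■

**Finding large clusters.** Every subset of $X$ of diameter at most $b$ lies in one of $n^s$ explicit balls of diameter $(1+\beta)b$. The fullest of these balls is therefore at least as large as the largest cluster. If $X$ is $(k,b)$-clusterable, greedily choosing $\lceil k\ln(1/\epsilon)\rceil$ of them covers all but $\epsilon n$ points. Both procedures take polynomial time even when $k$ is part of the input.

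## 4 Hardness of Testing Below the Threshold

### 4.1 The case $k=3$

**Theorem 2** *Let $1+\beta<J_p$ and $\epsilon>0$. Given $X\subset\mathbb R^d$ and $b$, it is NP-hard to distinguish the following cases.*

- *$X$ has a partition into three sets of diameter at most $b$, one of which has density at most $\epsilon$.*
- *Every subset of $X$ of diameter at most $(1+\beta)b$ has density at most $\epsilon$.*

*This holds even if all points are within distance $b$ of the origin and, for $p\le2$, even if $d=O(\log n)$.*

The proof combines two theorems. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $|x|$ denote the distance from $x\in\mathbb T$ to $0$. Graphs may have loops, and a vertex with a loop belongs to no independent set. The first theorem is the variant of [17] proved in Section 6.

**Theorem 3** *For all $\delta,\epsilon\in(0,1/2)$ there are a constant $\Delta$ and a polynomial-time reduction from 3SAT to graphs $G=(V,E)$ of maximum degree at most $\Delta$, with the following properties.*

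- *If the formula is satisfiable, there is $\varphi:V\to\mathbb T$ with $|\varphi(u)-\varphi(v)-\frac12|\le\delta$ for every edge $uv$.*
- *Otherwise, every independent set of $G$ has density at most $\epsilon$.*

The second is the lifting theorem, proved in Subsection 4.2. It is essential that $R$ does not depend on $\Delta$.

**Theorem 4** *For every $\eta\in(0,1)$ there is an integer $R$ such that the following holds for all constants $\Delta$ and $\xi\in(0,1)$. Given a graph $G=(V,E)$ of maximum degree at most $\Delta$, one can construct in polynomial time disjoint sets $X_v$, $v\in V$, of signed strings. All the sets have the same size, all the strings have the same length, and:*

1. *If $G$ has no odd walk of length at most $R$ from $u$ to $v$, then $\mathrm{opp}(x,y)\le\eta$ for all $x\in X_u$ and $y\in X_v$.*
2. *If $uv\in E$, and $Y\subseteq X_u$ and $Y'\subseteq X_v$ have density at least $\xi$ in these sets, then $\mathrm{opp}(x,y)\ge1-\eta$ for some $x\in Y$ and $y\in Y'$.*

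**Lemma 3** *For all $\eta,\epsilon\in(0,1/3)$ there is a polynomial-time reduction from 3SAT to sets $X$ of signed strings, with the following properties.*

- *If the formula is satisfiable, $X$ has a partition into three parts with $\mathrm{opp}\le\eta$, one of which has density at most $\epsilon$.*
- *Otherwise, every $Y\subseteq X$ with $\mathrm{opp}(Y)<1-\eta$ has density at most $\epsilon$.*

**Proof:** Take $R=R(\eta)$ from Theorem 4. Apply Theorem 3 with $\delta=\epsilon/(2R)$ and density bound $\epsilon/2$. Lift the resulting graph with $\xi=\epsilon/2$, and let $X=\bigcup_vX_v$.

Suppose the formula is satisfiable. Divide $\mathbb T$ into half-open arcs of lengths $(1-\epsilon)/2$, $(1-\epsilon)/2$ and $\epsilon$. By averaging, we can rotate them so that the last arc contains $\varphi(v)$ for at most $\epsilon|V|$ vertices. Assign each $X_v$ to the arc containing $\varphi(v)$.

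Two points of one arc are at distance less than $(1-\epsilon)/2$. On the other hand, an odd walk of length at most $R$ from $u$ to $v$ forces
$$|\varphi(u)-\varphi(v)|\ge\tfrac12-R\delta=(1-\epsilon)/2 .$$
By Property 1, each part has $\mathrm{opp}\le\eta$.

Suppose the formula is unsatisfiable and $\mathrm{opp}(Y)<1-\eta$. By Property 2, the vertices $v$ with $|Y\cap X_v|\ge\xi|X_v|$ form an independent set. Hence $Y$ has density at most $\epsilon/2+\xi=\epsilon$. ■

**Proof of Theorem 2:** Apply the map of Lemma 1 to the set produced by Lemma 3, with $\eta$ and $\epsilon$ sufficiently small. ■

**Remark:** For $p=2$ and constant $k,\epsilon,\beta>0$, the tester of [1] with exhaustive search runs in time $2^{2^{O(d)}}$. Theorem 2 shows that this is the right order when $k\ge3$ and $1+\beta<\sqrt2$, for every constant $\epsilon<1$. Indeed, a tester running in time $2^{2^{o(d)}}\mathrm{poly}(n)$ would violate ETH for randomized algorithms.

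### 4.2 Lifting a Graph to a Set of Points

We first represent short distances in a graph by distances between sets of words.

**Lemma 4** *For all positive integers $\Delta$ and $R$ there is a constant $\ell$ such that the following holds. Given a loopless graph $H$ of maximum degree at most $\Delta$, one can construct in polynomial time disjoint nonempty sets $Z_v$, $v\in V(H)$, of equal size, whose elements are words of $\ell$ blocks, such that:*

(a) *for every edge $uv$ there is a bijection $Z_u\to Z_v$ that changes at most one block of each word;*

(b) *if a word of $Z_u$ and a word of $Z_v$ differ in $j\le R$ blocks, then $u$ and $v$ are at distance at most $j$ in $H$.*

**Proof:** Identify the vertex set with $\mathbb Z_N$, where $N=|V(H)|$. Color the edges so that the edges of any path of length at most $R+1$ receive distinct colors. Each edge conflicts with at most $2R\Delta^R$ others, so a greedy coloring succeeds with $\ell=2R\Delta^R+1$ colors.

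Let $\mathcal S$ be the family of all $S\subseteq[\ell]$ with $|S|\le R$. For $S\in\mathcal S$, let $H_S$ be the spanning subgraph formed by the edges with colors in $S$. Let $c_S(v)\in\mathbb Z_N$ be the first vertex in the component of $v$ in $H_S$. A path in $H_S$ has at most $|S|$ edges, since $|S|+1$ consecutive edges would have distinct colors. Therefore
$$c_S(u)=c_S(v)\quad\Longrightarrow\quad u\text{ and }v\text{ are at distance at most }|S|.\tag{2}$$

A *word* is an array $z=(z_{S,i})$ of elements of $\mathbb Z_N$, indexed by the pairs with $S\in\mathcal S$ and $i\in[\ell]\setminus S$. Its $i$th *block* consists of the entries whose second index is $i$. Define
$$Z_v=\Big\{z:\ \sum_{i\notin S}z_{S,i}=c_S(v)\ \text{ for every }S\in\mathcal S\Big\}.$$
In other words, the name $c_S(v)$ is shared among the blocks outside $S$.

The equations involve disjoint nonempty sets of entries, so all the $Z_v$ have the same positive size. The number of entries is constant, so this size is polynomial in $N$. The sets are disjoint because $c_\emptyset(v)=v$.

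For (a), let $uv$ have color $i$. If $i\in S$, then $c_S(u)=c_S(v)$ and the equation for $S$ needs no change. For every $S$ with $i\notin S$, add $c_S(v)-c_S(u)$ to $z_{S,i}$. This is a bijection from $Z_u$ to $Z_v$, and it changes only block $i$.

For (b), let $S$ be the set of blocks in which the two words differ. They agree in all entries $z_{S,i}$ with $i\notin S$. Hence $c_S(u)=c_S(v)$, and (2) applies. ■

We can now describe the lifting. Set
$$h=\lceil2/\eta\rceil,\qquad R=\lceil h\ln(1/\eta)\rceil,\qquad M=\lceil8\eta^{-2}\ln(1/\xi)\rceil .$$

**Algorithm 2** (lifting a graph $G$ of maximum degree $\Delta$)

1. *Let $H$ have vertex set $V\times\{+,-\}$, with $(u,\sigma)$ adjacent to $(v,-\sigma)$ whenever $uv\in E$. Construct the sets $Z_{(v,\sigma)}$ of Lemma 4.*
2. *For $z\in Z_{(v,\sigma)}$, form a signed string $w(\sigma,z)$ with one position for each $\omega\in[h]^\ell$. The letter in position $\omega$ has sign $\sigma$. Its symbol is the word $z$ with all blocks $i$ such that $\omega_i\ne1$ blanked out.*
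3. *Let $W_v=\{w(\sigma,z):\sigma\in\{+,-\},\ z\in Z_{(v,\sigma)}\}$. Output $X_v=W_v^M$, the set of concatenations of $M$ strings from $W_v$.*

**Proof of Theorem 4:** Since $h$, $\ell$ and $M$ are constants, the algorithm runs in polynomial time. Position $(1,\dots,1)$ of $w(\sigma,z)$ determines $\sigma$ and $z$. So the sets $X_v$ are disjoint and have equal size.

Suppose $z$ and $z'$ differ in $j$ blocks. They give the same symbol exactly when all $j$ of these blocks are blanked. Thus
$$\mathrm{opp}\big(w(\sigma,z),w(\sigma',z')\big)=\begin{cases}0&\text{if }\sigma'=\sigma,\\(1-1/h)^j&\text{if }\sigma'=-\sigma.\end{cases}\tag{3}$$

*Property 1.* A path from $(u,\sigma)$ to $(v,-\sigma)$ in $H$ projects to an odd walk from $u$ to $v$ in $G$. If there is no such walk of length at most $R$, then Lemma 4(b) gives $j>R$ in the second case of (3). Hence every pair from $W_u\times W_v$ has $\mathrm{opp}\le e^{-R/h}\le\eta$. The bound passes to concatenations by averaging.

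*Property 2.* Let $uv\in E$. Applying Lemma 4(a) for both signs, and then (3), we obtain a bijection $\psi:W_u\to W_v$ with $\mathrm{opp}(w,\psi(w))\ge1-\eta/2$ for all $w$. Apply $\psi$ to each of the $M$ factors. Then $\psi(Y)$ and $Y'$ are subsets of $W_v^M$ of density at least $\xi$.

For $x\in W_v^M$, let $F(x)$ be the least number of factors that must be changed to reach $Y'$. Let $\mu$ be the mean of $F$, and let $t=\sqrt{M\ln(1/\xi)/2}$. The bounded differences inequality [16] bounds each of $\Pr[F\ge\mu+t']$ and $\Pr[F\le\mu-t']$ by $e^{-2t'^2/M}$, which is less than $\xi$ for $t'>t$. Since $F$ vanishes on $Y'$, we get $\mu\le t$. It follows that some point of $\psi(Y)$ has $F\le2t\le\eta M/2$.

So there are $x\in Y$ and $y\in Y'$ such that $\psi(x)$ and $y$ agree in at least $(1-\eta/2)M$ factors. For this pair, $\mathrm{opp}(x,y)\ge(1-\eta/2)^2\ge1-\eta$. ■

### 4.3 All Constant Parameters

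**Theorem 5** *Fix $1\le k\le K$, $\,0\le\epsilon_1<\epsilon_2<1$ and $1+\beta<J_p$. Consider the problem of distinguishing sets that are $\epsilon_1$-close to $(k,b)$-clusterable from sets that are $\epsilon_2$-far from $(K,(1+\beta)b)$-clusterable. It is solvable in polynomial time if $k=1$ and $\epsilon_2\ge2\epsilon_1$, or if $k=2$ and $\epsilon_1=0$. In all other cases it is NP-hard.*

**Proof:** For the easy cases, join two points when their distance exceeds $b$. If $k=2$ and $\epsilon_1=0$, check whether this graph is bipartite. If $k=1$ and $\epsilon_2\ge2\epsilon_1$, find a maximal matching, and accept when it has at most $\epsilon_1n$ edges. A close set passes, since each matching edge contains an outlier. A set that passes becomes a single cluster after deleting at most $2\epsilon_1n$ points, so it is not far.

For the hard cases, use Theorem 2 with a sufficiently small $\epsilon$. In its first case, $X$ is $(3,b)$-clusterable and $\epsilon$-close to $(2,b)$-clusterable. In its second case, $K$ clusters of diameter $(1+\beta)b$ cover at most a $K\epsilon$ fraction of $X$. This settles $k\ge3$, and also $k=2$ with $\epsilon_1>0$.

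It remains to treat $k=1$ with $\epsilon_2<2\epsilon_1$. Choose a rational $\tau$ with $\epsilon_2<\tau<\min\{1,2\epsilon_1\}$. Replicate the points of $X$ equally, and add copies of the origin so that they form a $1-\tau$ fraction of the new set.

In the first case, the largest part together with the origin is a cluster. It omits at most a fraction $\tau(1+\epsilon)/2\le\epsilon_1$ of the points. In the second case, any $K$ clusters omit at least a fraction $\tau(1-K\epsilon)>\epsilon_2$. ■

## 5 General $k$

**Theorem 6** *Let $1+\beta<J_p$ and $C\ge2$. There is a constant $a$ such that, for every integer $T\ge1$, a 3SAT formula on $s\ge2$ variables can be reduced in time $s^{O(T)}$ to a set $X$ of $n\le s^{aT}$ points with the following properties, where $k=3^T$.*

- *If the formula is satisfiable, $X$ is $(k,b)$-clusterable.*
- *Otherwise, every subset of diameter at most $(1+\beta)b$ has at most $n/k^C$ points.*

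*Consequently, no polynomial-time algorithm that is allowed diameter $(1+\beta)b$ comes within a factor $\alpha$ of the largest subset of diameter at most $b$, or of the least number of such subsets covering $X$, where*

- *$\alpha=2^{(\log n)^{1-\gamma}}$ for any fixed $\gamma\in(0,1)$, unless NP has quasi-polynomial-time algorithms;*
- *$\alpha=n^{c/\log\log n}$ for some $c=c(p,\beta)>0$, unless ETH fails.*

We take the $T$th power of the instance of Lemma 3. A pair of points in the power is far only if it is far in almost every factor. We must therefore find such a pair inside a set of exponentially small density.

**Lemma 5** *Let $\eta,\epsilon\in(0,1/3)$. Let $X$ be a set of signed strings in which every subset with $\mathrm{opp}<1-\eta$ has density at most $\epsilon$. Then every $A\subseteq X^T$ with $\mathrm{opp}(A)<1-3\eta$ has density at most $(2\epsilon^{\eta^2})^T$.*

**Proof:** Let $A$ have density $e^{-\tau T}$, and assume that $\tau+\ln2<\eta^2\ln(1/\epsilon)$. We show that $\mathrm{opp}(A)\ge1-3\eta$.

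Let $x=(x_1,\dots,x_T)$ be uniform in $A$, and let $H$ denote entropy in nats. For $i\in S\subseteq[T]$, put
$$D(i,S)=\ln|X|-H(x_i\mid x_{S\setminus\{i\}})\ \ge\ 0 .$$
Let $D_j$ be the average of $D(i,S)$ over all such pairs with $|S|=j$. The chain rule, applied in a random order, gives $\sum_{j=1}^TD_j=\tau T$.

At least $\eta T$ values of $j$ exceed $(1-\eta)T$, so one of them has $D_j\le\tau/\eta$. Fix a set $S$ of this size for which the average of $D(i,S)$ over $i\in S$ is at most $\tau/\eta$. After renumbering, $S=\{1,\dots,j\}$.

For arbitrary signed strings $z_1,\dots,z_j$ of the appropriate length, define
$$F(z_1,\dots,z_j)=\min_{y\in A}\sum_{i\le j}\rho(z_i,y_i),$$
and let
$$\psi_i(z)=F(-x_1,\dots,-x_{i-1},\,z,\,x_{i+1},\dots,x_j).$$
Each $\psi_i$ is $1$-Lipschitz with respect to $\rho$ and is determined by $x_{S\setminus\{i\}}$. Since $F(x_1,\dots,x_j)=0$, telescoping gives
$$F(-x_1,\dots,-x_j)=\sum_{i\le j}\big(\psi_i(-x_i)-\psi_i(x_i)\big).\tag{4}$$

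Let $Y_i=\{z\in X:\psi_i(-z)-\psi_i(z)>\eta\}$. For $z,z'\in Y_i$,
$$2\eta<\big(\psi_i(-z)-\psi_i(z')\big)+\big(\psi_i(-z')-\psi_i(z)\big)\le2\rho(-z,z').$$
Thus $\mathrm{opp}(Y_i)<1-\eta$, and so $|Y_i|\le\epsilon|X|$.

Put $p_i=\Pr[x_i\in Y_i]$. Given $x_{S\setminus\{i\}}$, we can describe $x_i$ by first saying whether it lies in $Y_i$. This yields
$$H(x_i\mid x_{S\setminus\{i\}})\le\ln2+\ln|X|-p_i\ln(1/\epsilon).$$
Hence the average of the $p_i$ is at most $(\tau/\eta+\ln2)/\ln(1/\epsilon)\le\eta$.

The $i$th term of (4) is always at most $1$, and it is at most $\eta$ when $x_i\notin Y_i$. So (4) has expectation at most $2\eta T$. Therefore some $x,y\in A$ satisfy $\sum_{i\le j}\rho(-x_i,y_i)\le2\eta T$. The remaining $T-j$ factors add at most $\eta T$, and so $\mathrm{opp}(x,y)\ge1-3\eta$. ■

**Proof of Theorem 6:** Choose $\eta<1/3$ so that Lemma 1 holds with $3\eta$, and then $\epsilon<1/3$ so that $2\epsilon^{\eta^2}\le3^{-C}$. Let $X_0$ be the set given by Lemma 3, so that $|X_0|\le s^a$ for a constant $a$. Let $X=\Phi(X_0^T)$.

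If the formula is satisfiable, the products of the three parts of $X_0$ give $3^T$ parts with $\mathrm{opp}\le\eta$. Otherwise, a subset of diameter at most $(1+\beta)b$ has $\mathrm{opp}<1-3\eta$, and Lemma 5 bounds its density by $k^{-C}$.

Take $C=2$. An algorithm of either kind with factor $\alpha<k$ produces, in the satisfiable case, a set of diameter at most $(1+\beta)b$ with more than $n/k^2$ points. It therefore decides the formula in time $s^{O(T)}$. Recall that $\log n\le aT\log s$.

For $T=\lceil(\log s)^{1/\gamma}\rceil$, the time is quasi-polynomial, and $(\log n)^{1-\gamma}\le aT^{1-\gamma^2}\le T$ for large $s$. For $T=\lceil\sqrt s\,\rceil$, the time is $2^{o(s)}$, and $\log n/\log\log n\le2aT$ for large $s$; here we take $c=1/(2a)$. In both cases $\alpha\le2^T<k$. ■

## 6 Hard Graphs of Bounded Degree

This section proves Theorem 3 by the method of [17], whose layers go back to [9]. We make two changes to the construction. The edge threshold $1/8$ becomes an arbitrary $\delta$. The links between layers receive positive length, which keeps the degree bounded. We also give a finite proof of the alignment lemma of [17], in the form that we need.

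### 6.1 Tools

A *Label Cover* instance is a bipartite multigraph with sides $U,W$, alphabets $\Sigma_U,\Sigma_W$, and a map $\pi_e:\Sigma_U\to\Sigma_W$ for each edge $e=(u,w)$. A labeling satisfies $e$ if $\pi_e$ takes the label of $u$ to the label of $w$. The *value* is the largest fraction of edges satisfied by a labeling.

**Theorem 7 ([3, 20]; see [12])** *For every $\sigma>0$ there is a polynomial-time reduction from 3SAT to Label Cover instances of constant alphabet size and constant maximum degree. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\sigma$.*

From now on, products of intervals or circles carry the supremum metric and the uniform measure.

**Theorem 8 (Austin [5])** *For all $L,\zeta>0$ there is $Q(L,\zeta)\ge1$ with the following property. For every finite set $A$, every $L$-Lipschitz $F:[0,1]^A\to[-1,1]$ is within $L_2$-distance $\zeta$ of its conditional expectation on some set of at most $Q(L,\zeta)$ coordinates.*

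Austin states this for $L_1$, which is equivalent for bounded functions. It applies in particular to functions on $\mathbb T^A$. Write $\mathrm{Inf}_a(F)=\|F-\mathbb E_aF\|_2$, where $\mathbb E_a$ averages over coordinate $a$. Note that $|\mathrm{Inf}_a(F)-\mathrm{Inf}_a(F')|\le\|F-F'\|_2$.

**Lemma 6 ([17])** *For all $L,\xi>0$ there are $\kappa>0$ and $Q_0\ge1$ such that every $L$-Lipschitz $F:\mathbb T^A\to[-1,1]$ satisfies:*

(a) *if $\mathbb EF=0$ and $\mathbb EF^2>\xi$, then $\mathrm{Inf}_a(F)\ge\kappa$ for some $a$;*

(b) *at most $Q_0$ coordinates have $\mathrm{Inf}_a(F)\ge\kappa/2$.*

**Proof:** For (a), let $F'$ be the conditional expectation given by Theorem 8 with error $\sqrt\xi/2$. It depends on a set $S$ of at most $Q_1=Q(L,\sqrt\xi/2)$ coordinates. Orthogonality and the Efron–Stein inequality give
$$3\xi/4\le\|F'\|_2^2\le\sum_{a\in S}\mathrm{Inf}_a(F')^2\le\sum_{a\in S}\mathrm{Inf}_a(F)^2 .$$
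So $\kappa=\sqrt{\xi/(2Q_1)}$ works. For (b), apply Theorem 8 with error $\kappa/3$. Every coordinate outside the resulting set has $\mathrm{Inf}_a(F)\le\kappa/3$. ■

For sets of integers, write $S<S'$ if $\max S<\min S'$.

**Lemma 7 (alignment, after [17])** *For all $m\ge2$, $Q\ge1$ and $\xi>0$ there are an integer $r$ and a distribution $\mathcal B$ on $m$-subsets of $[r]$, with rational probabilities, such that the following holds. Let $\Lambda$ assign a set of at most $Q$ labels to each $(m-1)$-subset of $[r]$, with $\Lambda(S)\cap\Lambda(S')=\emptyset$ whenever $S<S'$. Then*
$$\mathrm{core}(B)=\bigcap_{j\in B}\Lambda(B\setminus\{j\})$$
*is empty with probability at least $1-\xi$ over $B\sim\mathcal B$.*

**Proof:** Choose integers $n_m,\dots,n_1$, in this order, with $n_i\ge(mQ/\xi)\prod_{l>i}n_l$. Let $r$ be large, and suppose that no suitable $\mathcal B$ exists. Up to renaming labels there are finitely many assignments $\Lambda$. A finite zero-sum game with rational payoffs has rational optimal strategies. The minimax theorem therefore gives a random $\Lambda$ with $\mathbb E|\mathrm{core}(B)|>\xi$ for every $B$.

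Let $B=\{j_1<\dots<j_m\}$, and let $C$ be a set of $n_i$ integers strictly between $j_i$ and $j_{i+1}$, where $j_{m+1}=r+1$. Define
$$\mathrm{loss}_i(B,C)=\mathbb E\,\Big|\mathrm{core}(B)\setminus\bigcup_{c\in C}\mathrm{core}\big((B\setminus\{j_i\})\cup\{c\}\big)\Big| .$$
For fixed $i$, the union $B\cup C$ determines $B$ and $C$. Color this union according to whether the loss is at most $Q/n_i$. By Ramsey's theorem, some set $P\subseteq[r]$ of size $m+2\sum_in_i$ is homogeneous for all $m$ colorings.

We claim that $\mathrm{loss}_i\le Q/n_i$ throughout $P$. Take $m-1+2n_i$ elements of $P$. Let $S$ consist of the first $i-1$ and the last $m-i$, and let $y_1<\dots<y_{2n_i}$ be the others. The sets
$$\mathrm{core}(S\cup\{y_l\})\setminus\bigcup_{l<l'\le l+n_i}\mathrm{core}(S\cup\{y_{l'}\}),\qquad l=1,\dots,n_i,$$
are disjoint subsets of $\Lambda(S)$. One of them has expected size at most $Q/n_i$, and the claim follows by homogeneity.

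Now choose $B<C_1<\dots<C_m$ inside $P$, with $|B|=m$ and $|C_i|=n_i$. Given a label in $\mathrm{core}(B)$, try to replace $j_m$ by an element of $C_m$ while keeping the label in the core. Then replace $j_{m-1}$ by an element of $C_{m-1}$, and so on.

When we reach $j_i$, the current set is one of $\prod_{l>i}n_l$ possibilities. So the expected number of labels that get stuck there is at most $\xi/m$. Since $\mathbb E|\mathrm{core}(B)|>\xi$, with positive probability some label is never stuck. It then lies in $\mathrm{core}(B)\cap\mathrm{core}(B')$ for some $B'>B$, contrary to the assumption on $\Lambda$. ■

### 6.2 The Construction

Choose constants in the following order.

- Let $L=2/\delta$ and $\xi=\epsilon/24$. Take $\kappa$ and $Q_0$ from Lemma 6.
- Let $D=\lceil2L/\kappa\rceil$, and fix a rational $0<\lambda\le\xi/Q_0$. A *random level* equals $i/D$ with probability proportional to $\lambda^i$, for $i=0,\dots,D$.
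- Choose $m\ge2$ so that $m$ independent levels include the value $1$ with probability at least $1-\xi$.
- Let $\zeta=\kappa\sqrt\xi/2$ and $Q=Q(mL,\zeta)$. Take $r$ and $\mathcal B$ from Lemma 7, for $m$, list size $(D+1)^mQ$, and $\xi$.
- Let $N$ be a multiple of $2D$ with $N\ge\max\{3L/\zeta,\,2LmD\}$.
- Apply Theorem 7 with $\sigma=\xi/(Q^2(D+1)^{2r})$.

A *chain* is a sequence of $r$ Label Cover edges $e_i=(u_i,w_i)$. For $0\le j\le r$ it determines a tuple in *layer* $j$, together with a set of labels:
$$q_j=(w_1,\dots,w_j,u_{j+1},\dots,u_r),\qquad A_j=\Sigma_W^j\times\Sigma_U^{r-j}.$$
For $i\le j$, let $\pi_{ij}:A_i\to A_j$ apply $\pi_{e_l}$ in each position $l$ with $i<l\le j$.

A *location* is a pair $(q,x)$, where $q$ is a tuple in some layer $j$ and $x\in(\frac1N\mathbb Z/\mathbb Z)^{A_j}$. We join locations by two kinds of *links*, each of length $1/N$:

- $(q,x)$ is linked to $(q,x')$ if $\|x-x'\|_\infty\le1/N$;
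- $(q_j,x)$ is linked to $(q_0,x\circ\pi_{0j})$, for every chain and every $j$.

Let $\mathrm d$ be the shortest-path distance. For a location $P$, let $P^*$ be obtained by adding $1/2$ to all coordinates of $x$. This map is an involution and preserves links.

For $t\in\{0,\frac1D,\dots,1\}^r$ and $\theta=(\theta_1,\dots,\theta_r)$ with $\theta_j\in[0,1]^{A_j}$, put
$$z_t(\theta)=\sum_{j=1}^rt_j\,(\theta_j\circ\pi_{0j})\bmod1\ \in\ \mathbb T^{A_0}.$$

Consider the following experiment. Choose a uniform chain and $B\sim\mathcal B$. Let $t_j$ be independent random levels for $j\in B$, and let $t_j=0$ otherwise. Choose $\theta$ uniformly, and round its entries down to multiples of $D/N$, obtaining $\bar\theta$. The outcome is the location $(q_0,z_t(\bar\theta))$.

The triple $(B,t,\bar\theta)$ has a fixed rational distribution. We can therefore list a constant number of equally likely outcomes for each chain. These are the vertices of $G$. Two vertices, possibly equal, with locations $P$ and $P'$ are adjacent if $\mathrm d(P^*,P')\le\delta$.

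Every tuple belongs to a bounded number of chains. Hence every location has boundedly many links and hosts boundedly many vertices. A path of length at most $\delta$ has at most $\delta N$ links. It follows that $G$ has bounded degree, and it can be built in polynomial time.

### 6.3 Proof of Theorem 3

**The satisfiable case.** A labeling that satisfies all edges gives each tuple $q$ a label $a(q)$, with $\pi_{0j}(a(q_0))=a(q_j)$ on every chain. Put $\varphi(q,x)=x(a(q))$. This value changes by at most $1/N$ along a link, and $\varphi(P^*)=\varphi(P)+1/2$. So $\varphi$ has the required property.

**The unsatisfiable case.** Fix a nonempty independent set, and let $I$ be the set of its locations. The function
$$f(P)=\max\{0,1-\mathrm d(P,I)/\delta\}-\max\{0,1-\mathrm d(P^*,I)/\delta\}$$
is $L$-Lipschitz, satisfies $f(P^*)=-f(P)$, and equals $1$ on $I$.

For each tuple $q$ in layer $j$, extend $f(q,\cdot)$ from the grid to an $L$-Lipschitz function $f_q$ on $\mathbb T^{A_j}$. Truncate it to $[-1,1]$, and then replace $f_q(x)$ by $(f_q(x)-f_q(x+\frac12))/2$. The result is still an $L$-Lipschitz extension, and it changes sign under the half shift. Rounding $x$ to the grid and crossing one link shows that, on every chain,
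$$|f_{q_0}(x\circ\pi_{0j})-f_{q_j}(x)|\le3L/N\le\zeta .\tag{5}$$

If the experiment yields a vertex of the independent set, then $f_{q_0}(z_t(\theta))\ge1-LmD/N\ge1/2$. Since $\epsilon=24\xi$, it suffices to prove that
$$\mathbb E\,f_{q_0}(z_t(\theta))^2\le6\xi .\tag{6}$$

*Lists.* Fix a chain and a vector $t\ne0$ with at most $m$ nonzero entries. With $i=\min\operatorname{supp}t$, define
$$F_t(\theta)=f_{q_i}\Big(\sum_{j\in\operatorname{supp}t}t_j\,(\theta_j\circ\pi_{ij})\Big).$$
This is an $mL$-Lipschitz function of the entries $\theta_j(a)$ with $j\in\operatorname{supp}t$. By Theorem 8, it is within $\zeta$ of a function $F'_t$ of at most $Q$ of these entries. Choose them by a rule that depends only on $F_t$.

Let $\Lambda_t\subseteq A_r$ consist of the labels $\pi_{jr}(a)$ for the chosen entries $\theta_j(a)$, and let $\Lambda_0=\emptyset$. Call the chain *good* if $\Lambda_t\cap\Lambda_{t'}=\emptyset$ whenever $\operatorname{supp}t<\operatorname{supp}t'$.

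**Claim 8** *A uniform chain is good with probability at least $1-\xi$.*

**Proof:** Fix such $t$ and $t'$, let $i=\min\operatorname{supp}t'$, and condition on all edges except $e_i$. Then $F_t$ depends only on $u_i$, and $F_{t'}$ depends only on $w_i$. Reading position $i$ of the chosen labels gives a list of at most $Q$ labels for $u_i$, and one for $w_i$.

If $\Lambda_t$ meets $\Lambda_{t'}$, then $\pi_{e_i}$ maps an element of the first list into the second. Choosing random labels from the lists shows that this event has probability at most $Q^2\sigma$. There are at most $(D+1)^{2r}$ pairs $t,t'$. ■

For a good chain, apply Lemma 7 to $\Lambda(S)=\bigcup_{\operatorname{supp}t\subseteq S}\Lambda_t$. Except with total probability $2\xi$, the chain is good and $\mathrm{core}(B)=\emptyset$. Fix such a chain and such a set $B$. Every $a\in A_r$ then has an index $o(a)\in B$ with $a\notin\Lambda(B\setminus\{o(a)\})$. Thus, for all $t$ supported in $B$,
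$$a\in\Lambda_t\quad\Longrightarrow\quad t_{o(a)}>0 .\tag{7}$$

*Heavy labels.* For $y\in\mathbb T^{A_r}$, define
$$h_{t,\theta}(y)=f_{q_0}\big(z_t(\theta)+y\circ\pi_{0r}\big).$$
This function is $L$-Lipschitz. It has mean zero, because the half shift reverses its sign. Call $a$ *heavy* if $\mathrm{Inf}_a(h_{t,\theta})\ge\kappa$. Call $t$ *full* if some $t_j=1$.

Suppose $t_j=1$. Obtain $\theta^y$ from $\theta$ by adding $y\circ\pi_{jr}$ to $\theta_j$, modulo $1$. For each fixed $y$, the point $\theta^y$ is uniform, and
$$h_{t,\theta}(y)=f_{q_0}(z_t(\theta^y)).\tag{8}$$

**Claim 9** *For every full $t$, the probability over $\theta$ that some $a\notin\Lambda_t$ is heavy is at most $\xi$.*

**Proof:** By (5) and (8),
$$\mathbb E_{\theta,y}\big(h_{t,\theta}(y)-F'_t(\theta^y)\big)^2\le(2\zeta)^2=\xi\kappa^2 .$$
For $a\notin\Lambda_t$, the function $y\mapsto F'_t(\theta^y)$ does not depend on $y(a)$. So if such an $a$ is heavy, the expectation over $y$ is at least $\kappa^2$. Now apply Markov's inequality. ■

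**Claim 10** *For every $\theta$, the probability over $t$ that some heavy $a$ has $t_{o(a)}>0$ is at most $\xi$.*

**Proof:** Given such a pair $(t,a)$, lower $t_{o(a)}$ by $1/D$ to obtain $t'$. The map $(t,a)\mapsto(t',a)$ is injective, and $\Pr[t]=\lambda\Pr[t']$. The function $h_{t,\theta}$ changes by at most $L/D\le\kappa/2$ at every point, so $\mathrm{Inf}_a(h_{t',\theta})\ge\kappa/2$. By Lemma 6(b), each $t'$ arises with at most $Q_0$ labels. The total probability is therefore at most $\lambda Q_0\le\xi$. ■

Suppose that $t$ is full and that neither event of Claims 9 and 10 occurs. By (7), no label is heavy. Lemma 6(a) then gives $\mathbb E_y\,h_{t,\theta}(y)^2\le\xi$.

Adding the exceptional probabilities for the chain, for $B$, and from the two claims, we obtain
$$\mathbb E\big[\mathbf 1_{t\text{ full}}\;h_{t,\theta}(y)^2\big]\le5\xi .$$
By (8), the left side equals $\mathbb E[\mathbf 1_{t\text{ full}}\,f_{q_0}(z_t(\theta))^2]$. Finally, $t$ fails to be full with probability at most $\xi$. This proves (6), and with it Theorem 3. ■

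## References

[1] N. Alon, S. Dar, M. Parnas, and D. Ron. Testing of clustering. *SIAM Journal on Discrete Mathematics*, 16, 2003. Extended abstract in FOCS 2000.

[2] N. Alon, S. Gilboa, M. Parnas, and D. Ron. Testing of clustering, correction. Note, July 2023.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 45, 1998.

[4] G. Arzhantseva, E. Guentner, and J. Špakula. Coarse non-amenability and coarse embeddings. *Geometric and Functional Analysis*, 22, 2012.

[5] T. Austin. On the failure of concentration for the $\ell_\infty$-ball. *Israel Journal of Mathematics*, 211, 2016. arXiv:1309.3315, Theorem 1.1.

[6] M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. In *Proceedings of STOC*, 2002.

[7] J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. In *Proceedings of CRYPTO*, 1988.

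[8] A. Czumaj and C. Sohler. Abstract combinatorial programs and efficient property testers. *SICOMP*, 34, 2005.

[9] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SICOMP*, 34, 2005.

[10] T. Domínguez Benavides. Normal structure coefficients of $L^p(\Omega)$. *Proceedings of the Royal Society of Edinburgh A*, 117, 1991.

[11] T. Feder and D. H. Greene. Optimal algorithms for approximate clustering. In *Proceedings of STOC*, 1988.

[12] U. Feige. A threshold of $\ln n$ for approximating set cover. *JACM*, 45, 1998.

[13] H. Fleischmann, K. Karlov, Karthik C. S., A. Padaki, and S. Zharkov. Inapproximability of maximum diameter clustering for few clusters. arXiv:2312.02097, 2023.

[14] P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. In *Proceedings of STOC*, 1998.

[15] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*, 334, 2006.

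[16] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

[17] OpenAI. Hardness of finding large independent sets in three-colorable graphs. Preprint, github.com/openai/math, September 2026.

[18] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.

[19] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of SODA*, 2012.

[20] R. Raz. A parallel repetition theorem. *SICOMP*, 27, 1998.

[21] L. Trevisan. When Hamming meets Euclid: the approximability of geometric TSP and Steiner tree. *SICOMP*, 30, 2000.
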